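# Target Identification in Arbitrary Networks: The Exact Cost of an Unknown Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network filtering seeks the target of an external perturbation, given one perturbed observation of a Gaussian network and $n$ unperturbed ones. Its guarantees require the network to be sparse and well conditioned. We determine the accuracy that can be achieved with neither assumption. Suppose that the perturbation has strength $\lambda$, that it follows one of $N$ candidate patterns, and that $n\gg\log N$. At every error level below $1/2$, the best performance is that of an oracle who knows the network but faces a perturbation of strength $(1+o(1))(\lambda^{-2}+n^{-1})^{-1/2}$. A single rule attains this on all networks, and a matching local minimax bound holds at each network. When $n\gg\log^2N$, the same performance is attainable under any bounded loss.

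## I. Introduction

An effect applied to one unit of an interacting system is felt by many others. To find where it was applied, one must separate the effect from the system's response, and the interactions that shape this response are seldom known. Cosgrove *et al.* [2] met this problem in searching for the genetic targets of drugs. They estimated the network from training data by sparse regression and then used the estimate to filter the perturbed measurements. Related methods have since been developed for multi-omics data [3] and for comparing graphical models [4].

Yang and Kolaczyk [1] gave a formal analysis of this procedure. They assume a sparse network, a noise variance that is small relative to $1/n$, and a covariance matrix whose eigenvalue ratio is close to one. In their simulations the method did well at an eigenvalue ratio of 219, where their theory allowed 6.12, and they asked for bounds closer to practice. They also reported errors that persisted at high signal-to-noise ratios. Both findings lead to the same question: for a given network and a given amount of training data, how well can the target be identified?

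In this paper we answer that question to first order, with the exact constant. Not knowing the network replaces the strength $\lambda$ of the perturbation by $\lambda_{\rm eff}$, where

$$\frac1{\lambda_{\rm eff}^2}=\frac1{\lambda^2}+\frac1n. \tag{1}$$

There is no other cost, whatever the degrees and eigenvalues of the network. For a single target among $p$ units, we need only $n\gg\log p$. Our arguments draw on conditional inference, Gaussian comparison inequalities and random projections.

Section II describes the model and our rule. Section III contains the matching bounds and examines the role of network structure. Section IV treats general losses, and Section V discusses what remains open. The theorems are proved in the appendices.

## II. Target Identification: Model and Methodology

We observe independent vectors in $\mathbb R^p$,

$$Y^{(1)},\dots,Y^{(n)}\sim N(0,\Sigma),\qquad \tilde Y\sim N(\Sigma\phi,\Sigma),$$

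where $\Sigma$ is an unknown positive definite matrix. The model of [1] is the case $\Sigma=(I-B)^{-1}\sigma^2$, with a factor $\sigma^{-2}$ absorbed into the external effect $\phi$. We call $\lambda=(\phi^T\Sigma\phi)^{1/2}$ the *strength* of the effect.

The effect is a positive multiple of one of $N\ge2$ known nonzero *patterns* $\psi_1,\dots,\psi_N$, none of which is a positive multiple of another. Thus under hypothesis $j$,

$$\phi=\lambda\psi_j/\sigma_j,\qquad \sigma_j^2=\psi_j^T\Sigma\psi_j,$$

and we write $P_{\Sigma,j,\lambda}$ for the law of the data. The goal is to identify $j$. In the single-target problem of [1], the patterns are the $p$ coordinate vectors, and $\lambda$ is the number of standard deviations by which the target's own mean moves. Patterns with several nonzero entries describe multiple targets.

Our benchmark is an oracle who knows $\Sigma$ and $\lambda$. Throughout, $Z$ denotes a standard Gaussian vector. For points $t_1,\dots,t_N$, let $\mathcal R(t_1,\dots,t_N)$ be the minimax probability of error in recovering $j$ from $t_j+Z$. By the minimax theorem,

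$$1-\mathcal R(t_1,\dots,t_N)=\min_\pi\ \mathbb E\max_l\,\pi_l\exp\left(\langle Z,t_l\rangle-\|t_l\|^2/2\right), \tag{2}$$

where $\pi$ ranges over probability vectors. Define

$$\theta_l=\Sigma^{1/2}\psi_l/\sigma_l,\qquad d_{kl}=\|\theta_k-\theta_l\|.$$

The $\theta_l$ are unit vectors, and $1-d_{kl}^2/2$ is the correlation between $\psi_k^TY$ and $\psi_l^TY$. The oracle's risk is $R_\Sigma(\lambda)=\mathcal R(\lambda\theta_1,\dots,\lambda\theta_N)$, which is continuous and nonincreasing in $\lambda$. For $0<\beta<1/2$, the *oracle threshold* is

$$\lambda_\beta(\Sigma)=\min\{\lambda: R_\Sigma(\lambda)\le\beta\}.$$

Our rule uses neither $\Sigma$ nor $\lambda$. Let $\mathbf Y$ be the $(n+1)\times p$ matrix with $\tilde Y^T$ in row $0$ and the training data in the other rows. Put $\ell=\log(Nn)$ and $\gamma=1-4\sqrt{\ell/n}$.

1. Form the unit vectors $a_l=\mathbf Y\psi_l/\|\mathbf Y\psi_l\|$ and the scores $T_l=\psi_l^T\tilde Y/\|\mathbf Y\psi_l\|$.
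2. Find the least $\hat c$ with $\mathcal R(\hat ca_1,\dots,\hat ca_N)\le\beta$. Let $\hat\pi$ be the minimizer in (2) for these points, taking the one of least norm if there are several.
3. With $\alpha=\gamma^3(n+\gamma^{-16}\hat c^{\,2})^{1/2}$, report

$$\hat\jmath=\arg\max_l\left\{\alpha T_l+\hat c^{-1}\log\hat\pi_l\right\}. \tag{3}$$

For a single target, (3) is a studentized version of the unfiltered 'Direct' method of [1], with an offset for each unit. The offsets protect units that have many close competitors. They come from the convex program (2) and depend on the data only through the pooled correlations $\langle a_k,a_l\rangle$. The matrix $B$ is never estimated.

## III. Accuracy in Identification of the Target

When $p\gg n$, an unrestricted network cannot be estimated, so one might expect the oracle to be out of reach. The first theorem shows how closely it can be approached.

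**Theorem 1.** *Let $0<\beta<1/2$. For every $\Sigma$ and $\lambda$ such that*

$$\left(1-40\sqrt{\ell/n}\right)\lambda_{\rm eff}\ \ge\ \lambda_\beta(\Sigma), \tag{4}$$

*the rule (3) satisfies $\max_jP_{\Sigma,j,\lambda}(\hat\jmath\ne j)\le\beta+1/n$.*

A rule designed for one particular $\Sigma$ can imitate the oracle there. A converse must therefore allow some uncertainty about the network. Let $\mathcal N_\eta(\Sigma)$ be the set of positive definite $\Sigma'$ such that

$$|y^T\Sigma'y-y^T\Sigma y|\le\eta\,y^T\Sigma y\quad\text{for all }k,l\text{ and all }y\in\operatorname{span}(\psi_k,\psi_l).$$

For a single target, this says that all $2\times2$ principal submatrices agree to relative accuracy $\eta$. These networks are almost equally difficult for the oracle. Indeed, Lemmas 1 and 2 in Appendix A give

$$\sqrt{\frac{1-\eta}{1+\eta}}\le\frac{\lambda_\beta(\Sigma')}{\lambda_\beta(\Sigma)}\le\sqrt{\frac{1+\eta}{1-\eta}}. \tag{5}$$

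**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0<\eta<1$ and $n\ge C\eta^{-5}\ell$. For every $\Sigma$, every $\lambda>0$, and every rule $\check\jmath$, even one that depends on $\Sigma$ and $\lambda$,*

$$\sup_{\Sigma'\in\mathcal N_\eta(\Sigma)}\ \max_j\,P_{\Sigma',j,\lambda}(\check\jmath\ne j)\ \ge\ R_\Sigma\big((1+\eta)\lambda_{\rm eff}\big)-\eta.$$

The two theorems and (5) immediately give the precise form of (1).

**Corollary 1.** *Fix $0<\beta<1/2$ and consider any sequence of problems with $\log N=o(n)$. Let $R_{\rm loc}$ be the minimax error over $\mathcal N_\eta(\Sigma)$, where $\eta=(C\ell/n)^{1/5}\to0$.*

*(i) If $\liminf\lambda_{\rm eff}/\lambda_\beta(\Sigma)>1$, then $R_{\rm loc}\le\beta+o(1)$, and the rule (3) attains this bound.*

*(ii) If $\limsup\lambda_{\rm eff}/\lambda_\beta(\Sigma)<1$, then $R_{\rm loc}\ge\beta-o(1)$.*

*Remark 1:* Sample size and squared strength enter (1) symmetrically. For $\lambda>\lambda_\beta$, the boundary in Corollary 1 lies at

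$$n=\left(\lambda_\beta^{-2}-\lambda^{-2}\right)^{-1}.$$

The network enters only through $\lambda_\beta$. In particular, the oracle threshold itself is attained asymptotically if and only if $n\gg\lambda_\beta^2$.

*Remark 2:* Since $\lambda_{\rm eff}<\sqrt n$, no increase in strength brings the local minimax error below $R_\Sigma((1+\eta)\sqrt n)-\eta$. An error floor at high signal-to-noise ratio can thus be intrinsic to the problem. We do not claim that this accounts for the particular rates observed in [1].

*Remark 3:* The closest results concern discriminant analysis, where $\phi$ is the discriminant direction. Cai and Liu [5] estimate it without assuming a sparse precision matrix. Kolar and Liu [6] bound the sample size for recovering its support, under conditions on submatrices of $\Sigma$ and up to constants. Those results do not give a sharp constant at each covariance matrix. Conditioning on pooled second moments, as our proofs do, is the idea behind rotation tests [7]. Such a test is compared with known-covariance tests in [8]. The factor $1+\lambda^2/n$ is the familiar variance of a prediction error in regression, and similar training losses arise in communications [9]. The contribution here is to show that it is the whole loss, for every network, and that it cannot be avoided.

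We next examine the two quantities that govern these results.

### A. The oracle threshold

Let $d_{\min}=\min_{k\ne l}d_{kl}$, and let $z_x$ be the upper $x$-quantile of $N(0,1)$. Then

$$\max\left\{\frac{2z_\beta}{d_{\min}},\ z_{1/N}+z_\beta\right\}\le\lambda_\beta\le\frac{\sqrt{8\log(N/\beta)}}{d_{\min}}. \tag{6}$$

The first lower bound comes from the closest pair. For the second, any rule reports some index with probability at most $1/N$ under pure noise, and we apply the Neyman–Pearson lemma to that index. The upper bound is the union bound for the nearest-point rule.

Consider a single target, and let $\rho_{\max}$ be the largest correlation between two units. By (6) and Theorem 1, it suffices that $n$ and $\lambda^2$ both exceed a constant multiple of $\log(p/\beta)/(1-\rho_{\max})$. Hubs and large eigenvalues matter only through their effect on correlations.

If all correlations equal $\rho\ge0$, the oracle must find one shifted mean among $p$ independent normals, and $\lambda_\beta^2\sim2\log p/(1-\rho)$ as $p\to\infty$. The boundary is then

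$$\frac1{\lambda^2}+\frac1n\sim\frac{1-\rho}{2\log p}.$$

For a topological example, fix a connected graph with edge set $E$, adjacency matrix $A$ and degree matrix $D$. Let $\Sigma^{-1}=I-qD^{-1/2}AD^{-1/2}$, which is the simplified model of [1] with the sign of $q$ reversed. As $q\uparrow1$, each coordinate of $D^{-1/2}Y$ has variance $1/(2|E|(1-q))+O(1)$. The variance of the difference of two coordinates tends to their effective resistance, by the spectral formula in [12]. Hence

$$d_{kl}^2\sim(1-q)\operatorname{Com}(k,l),$$

where $\operatorname{Com}$ is the commute time of the random walk. On a regular graph, every commute time is at least $p$. There $\lambda_\beta^2=O\big(\log p/(p(1-q))\big)$ in this limit, while the eigenvalue ratio exceeds $1/(1-q)$.

### B. The sample size constraint

By (6), $\lambda_\beta^2\ge(2-o(1))\log N$ as $N\to\infty$. So condition (4) already forces $n$ to be at least of order $\log N$, and at that order Theorem 1 loses only a constant factor in strength once $n/\ell$ is large.

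The exact constant does change there. Take independent units with unknown variances and $n=\kappa\log p$, with $\kappa$ fixed. For $l\ne j$, the score $T_l$ is a coordinate of a uniform unit vector, so $P(T_l>t)\le(1-t^2)^{n/2}$ for $0<t<1$. Also $T_j=\lambda_{\rm eff}/\sqrt n+o_P(1)$. The largest score therefore identifies the target once $\lambda_{\rm eff}^2/\log p$ exceeds $\kappa(1-e^{-2/\kappa})$ by a fixed margin. This is less than the value 2 predicted by (1).

## IV. Accuracy Under General Loss

In applications one may want a short list that contains the target, or most of a set of targets with few false discoveries. Let $L(j,a)\in[0,1]$ be any loss on a finite set of actions. Let $R^L_\Sigma(\lambda)$ be the oracle's minimax risk under this loss.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $0<\eta<1$ and $n\ge C\eta^{-6}\ell^2$. For every $L$ and $\lambda>0$, there is a randomized rule $\hat a$, not depending on $\Sigma$, such that for every $\Sigma$,*

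$$\max_j\,\mathbb E_{\Sigma,j,\lambda}L(j,\hat a)\le R^L_\Sigma\big((1-\eta)\lambda_{\rm eff}\big)+\eta.$$

*Remark 4:* If the patterns have $k$ nonzero entries, drawn from a grid of size polynomial in $p$, then $n\gg(k\log p)^2$ suffices. Exact support recovery, normalized Hamming loss and ranking losses are all covered. By Theorem 2 and (5), the strength $\lambda_{\rm eff}$ cannot be improved in general.

*Remark 5:* The rule contains a filtering step, but a minimal one. It locates the target roughly and then regresses the data on the single pattern it has found. The noise added by this one regression produces the term $1/n$ in (1).

## V. Discussion

The eigenvalue and sparsity conditions of [1] can be replaced by one condition, $\lambda_{\rm eff}>\lambda_\beta$, which is asymptotically necessary and sufficient. The results have several limits. The numerical constants have not been optimized, and we report no simulations. The sharp boundary for $n$ of order $\log N$ remains open. Theorem 3 takes $\lambda$ as known and makes no claim about computation. Finally, the neighboring networks in Theorem 2 need not be sparse or have equal conditional variances. For a single target they alter $\Sigma^{-1}$ only within one group of highly correlated units, but that group may be large. Structural knowledge may therefore improve on (1) for particular networks.

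## Appendix A: Preliminary Lemmas

The letter $C$ denotes absolute constants whose values may change. We use two standard consequences of Gaussian concentration [13, Thm. II.13]. They hold for any sample size $n\ge2$ and any $\ell\ge1$, and each one-sided bound fails with probability at most $e^{-2\ell}$.

* **(G1)** The singular values of a standard Gaussian matrix with $n$ rows and at most two columns lie within $4\sqrt\ell$ of $\sqrt n$.
* **(G2)** If $v\sim N(v_0,I_{n+1})$, then $\|v\|$ lies within $4\sqrt\ell$ of $(n+\|v_0\|^2)^{1/2}$.

The first lemma is a classical consequence of Slepian's inequality [10].

**Lemma 1.** *If $\|t_k-t_l\|\le\|t'_k-t'_l\|$ for all $k,l$, then $\mathcal R(t_1,\dots,t_N)\ge\mathcal R(t'_1,\dots,t'_N)$.*

*Proof.* Suppose first that all $2N$ points have the same norm. Then $\langle t_k,t_l\rangle\ge\langle t'_k,t'_l\rangle$, and Slepian's inequality states that

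$$P(\langle Z,t_l\rangle\le x_l\ \forall l)\ge P(\langle Z,t'_l\rangle\le x_l\ \forall l)$$

for all $x_1,\dots,x_N$. So for every $\pi$, the maximum in (2) is stochastically larger for $t'$.

In general, $\mathcal R$ is continuous and invariant under isometries. Appending small orthogonal coordinates to the $t'_l$, we may assume that the inequalities are strict for $k\ne l$. Replace each point $t$ in both families by $(t,\sqrt{\varrho^2-\|t\|^2})$. The inequalities persist for large $\varrho$, so the first case applies. Now let $\varrho\to\infty$. ∎

**Lemma 2.** *Let $x,y$ be unit vectors, and let $A$ be linear with $\|Av\|\ge s\|v\|$ on their span, where $s>0$. Then*

$$\left\|\frac{Ax}{\|Ax\|}-\frac{Ay}{\|Ay\|}\right\|\ge\frac{s\,\|x-y\|}{(\|Ax\|\,\|Ay\|)^{1/2}}.$$

*Proof.* Use $\|ax-by\|^2=(a-b)^2+ab\|x-y\|^2$ with $a=1/\|Ax\|$ and $b=1/\|Ay\|$. ∎

## Appendix B: Proof of Theorem 1

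Fix the true index $j$, and let $e_0$ be the coordinate vector of row $0$. The matrix $G=\mathbf Y\Sigma^{-1/2}$ is a standard Gaussian matrix plus $\lambda e_0\theta_j^T$. We have $a_l=G\theta_l/\|G\theta_l\|$ and $T_l=\langle e_0,a_l\rangle$. Condition (4) forces $\gamma>0.9$, and the $a_l$ are almost surely distinct.

### A. Coupling with a Gaussian observation

Write $G=v\theta_j^T+G^\perp$, where $v=G\theta_j\sim N(\lambda e_0,I_{n+1})$. The matrix $G^\perp$ is independent of $v$, and its law is invariant under orthogonal maps on the left. Let $S=\|v\|$, and let $\omega$ be the angle between $v$ and $e_0$.

Fix a unit vector $e$. Given $v$, draw $Q$ uniformly from the orthogonal matrices with $Qv=Se$. Then $QG^\perp$ is independent of $(v,Q)$, and

$$u:=Qe_0=\cos\omega\;e+\sin\omega\;w, \tag{7}$$

where $w$ is uniform on the unit sphere of $e^\perp$ and independent of $v$. Let $\mathcal F$ be the $\sigma$-field generated by $(S,QG^\perp)$. The vectors $Qa_l$ are $\mathcal F$-measurable, and hence so are $\hat c$, $\hat\pi$ and $\alpha$. Moreover $Qa_j=e$ and $T_l=\langle u,Qa_l\rangle$.

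Let $F_\kappa$ be the distribution function with density proportional to $\exp(\kappa t)(1-t^2)^{(n-2)/2}$ on $(-1,1)$. This family is stochastically increasing in $\kappa$. Given $S$, the variable $\cos\omega$ has law $F_{\lambda S}$. So $U=F_{\lambda S}(\cos\omega)$ is uniform, and $U$, $w$ and $\mathcal F$ are independent.

Put $c'=\gamma^2\lambda$. Draw an independent $S^*$ with the law of $\|c'e+Z\|$, where $Z\in\mathbb R^{n+1}$, and set

$$\cos\omega^*=F_{c'S^*}^{-1}(U),\qquad x^*=S^*(\cos\omega^*\,e+\sin\omega^*\,w).$$

This is the polar decomposition of $N(c'e,I_{n+1})$. Hence $g=x^*-c'e$ is standard Gaussian and independent of $\mathcal F$. Also $\omega\le\omega^*$ whenever $c'S^*\le\lambda S$.

### B. The geometry of the sample

By (G1) and (G2), all of the following hold outside an event of probability at most $3N^2e^{-2\ell}\le1/n$.

* The training rows of $G$ have smallest singular value at least $\gamma\sqrt n$ on each $\operatorname{span}(\theta_k,\theta_l)$.
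* $S^*$ and all the $\|G\theta_l\|$ are at most $\gamma^{-1}\sqrt{n+\lambda^2}$, and $S\ge\gamma\sqrt{n+\lambda^2}$.
* $S\sin\omega$ and $\chi:=S^*\sin\omega^*$ lie in $[\gamma\sqrt n,\gamma^{-1}\sqrt n]$.

Assume that they hold. Then $c'S^*\le\lambda S$, so $\omega\le\omega^*$. Lemma 2 gives a bound of Johnson–Lindenstrauss type [11],

$$\lambda\|a_k-a_l\|\ge\gamma^2\lambda_{\rm eff}\,d_{kl}\qquad\text{for all }k,l. \tag{8}$$

By (4), $\gamma^{10}\lambda_{\rm eff}\ge\lambda_\beta$. Lemma 1 now shows that $\mathcal R(\gamma^8\lambda a_1,\dots,\gamma^8\lambda a_N)\le\beta$. Therefore $c_1:=\gamma^{-8}\hat c\le\lambda$.

Let $\tau=\alpha\sin\omega/\chi$. Since $\alpha=\gamma^3\sqrt{n+c_1^2}$, the bounds above give

$$\gamma^6\sqrt{\frac{n+c_1^2}{n+\lambda^2}}\le\tau\le1.$$

The function $x/\sqrt{n+x^2}$ is increasing, so $\tau c'\ge\gamma^8c_1=\hat c$.

### C. The decision region

A minimax rule for the points $\hat c\,Qa_l$ is Bayes for $\hat\pi$. The points are distinct, so this Bayes rule is unique almost everywhere. It therefore has error at most $\beta$ under every index, and in particular all $\hat\pi_l$ are positive. Its region for $j$ is

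$$\mathcal C=\left\{x:\ \langle x,e-Qa_l\rangle>\hat c^{-1}\log(\hat\pi_l/\hat\pi_j)\ \text{ for all }l\ne j\right\}.$$

Thus $P(\hat ce+g\in\mathcal C\mid\mathcal F)\ge1-\beta>1/2$. The set $\mathcal C$ is convex, so it must contain $\hat ce$. Otherwise it would lie in a half-space of probability $1/2$. It is also closed under adding nonnegative multiples of $e$.

Suppose that $\hat ce+g\in\mathcal C$ and that the bounds of part B hold. By convexity, $\hat ce+\tau g\in\mathcal C$. By (7),

$$\alpha u=(\hat ce+\tau g)+\big[(\tau c'-\hat c)+\tau\chi(\cot\omega-\cot\omega^*)\big]e.$$

Both terms in the bracket are nonnegative. Hence $\alpha u\in\mathcal C$, which says that $\hat\jmath=j$. The error probability is therefore at most $\beta+1/n$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat small $\eta$ and to prove the conclusion with $C\eta$ in place of $\eta$. If $\lambda^2\le\eta n$, then $\lambda\le(1+\eta)\lambda_{\rm eff}$, and the oracle bound at $\Sigma'=\Sigma$ gives the result. So assume $\lambda^2>\eta n$, which implies $\lambda_{\rm eff}^2\ge\eta n/2$. Set

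$$\mu=(1+5\eta)\lambda_{\rm eff},\qquad r^2=\frac{16\ell}{\eta\lambda_{\rm eff}^2}\le\frac{32\ell}{\eta^2n}\le\eta^3.$$

### A. Reduction to a cluster

An oracle observation of strength $\sqrt{1+\eta}\,\mu$ can be split into independent observations of strengths $\sqrt\eta\,\mu$ and $\mu$. The nearest-point rule applied to the first returns an index farther than $r$ from the truth with probability at most $N\exp(-\eta\mu^2r^2/8)\le1/n$. The second can then be used within the ball of radius $r$ around that index. Hence there is an $i$ such that $J=\{l:d_{il}\le r\}$ satisfies

$$\mathcal R(\mu\theta_l:l\in J)\ge R_\Sigma(\sqrt{1+\eta}\,\mu)-1/n. \tag{9}$$

For $l\in J$, write $\theta_l=\rho_l\theta_i+b_l$ with $b_l\perp\theta_i$, and let $V$ be the span of these $b_l$. Since $\rho_l=1-d_{il}^2/2$,

$$\|b_l\|\le r,\qquad|\rho_k-\rho_l|\le r\,d_{kl}\qquad(k,l\in J). \tag{10}$$

### B. A random neighboring network

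Multiply all observations by $\Sigma^{-1/2}$. Under $\Sigma'=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and hypothesis $j$, they have covariance $\Gamma$, and the test vector has mean $\lambda\Gamma\theta_j/(\theta_j^T\Gamma\theta_j)^{1/2}$.

Draw $\xi\sim N(0,I_V/(\eta n))$ and $\zeta\sim N(0,\eta^2/n)$ independently. For $j\in J$, define

$$M=I+\xi\theta_i^T,\qquad\theta'=\frac{M^T\theta_j}{\|M^T\theta_j\|},\qquad\theta''=\theta_j+\zeta\theta_i,$$

$$K=I+\theta''\theta''^T-\theta'\theta'^T,\qquad\Gamma=MKM^T.$$

With probability at least $1-2/n$, we have $|\zeta|\le\eta$, and the projection of $\xi$ on every $\operatorname{span}(\theta_k,\theta_l)$ has norm at most $\eta$. Work on this event.

Let $h=\langle\xi,b_j\rangle$, so that $|h|\le\eta$. Since $M^T\theta_j=(1+h)\theta_j+h(\theta_i-\theta_j)$, we have $\|\theta'-\theta_j\|\le4|h|r$. Consequently

$$\|K-I\|\le C(|\zeta|+|h|r)\le C\eta.$$

Also $M^Ty=y+\langle\xi,y\rangle\theta_i$ for every $y$. Together these show that $\Sigma'\in\mathcal N_{C\eta}(\Sigma)$.

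Next, $K\theta'=\langle\theta'',\theta'\rangle\theta''$ with $\langle\theta'',\theta'\rangle>0$. The test mean is therefore exactly $\lambda M\theta''$.

Now keep this mean, but replace the covariance $MKM^T$ by $MM^T$ in all $n+1$ observations. The matrix $K-I$ has rank at most two. By Pinsker's inequality, the replacement changes the law by at most $C\sqrt n(|\zeta|+|h|r)$ in total variation. The expectation of this bound is at most $C(\eta+r^2/\sqrt\eta)\le C\eta$.

Let $\varepsilon$ be the worst-case error of $\check\jmath$ over $\mathcal N_{C\eta}(\Sigma)$. We have shown that, for each $j\in J$, its error in the modified model, averaged over all $(\xi,\zeta)$, is at most $\varepsilon+C\eta$.

### C. The information in the modified model

Let $x_t$ and $z_t$ be the components of observation $t$ along $\theta_i$ and in $V$. The other components are independent noise. In the modified model, $x_1,\dots,x_n$ are standard normal and

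$$x_0\sim N(\lambda\rho_j,\ 1+\eta^2\lambda^2/n),\qquad z_t=x_t\xi+\lambda b_j\mathbf 1\{t=0\}+Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors in $V$. The law of the training data does not depend on $j$.

Given the training data, $\xi$ is Gaussian with a known mean $\hat\xi$ and covariance $I_V/n'$, where $n'=\eta n+\sum_{t\ge1}x_t^2$. Given $x_0$ as well,

$$z_0-x_0\hat\xi\sim N\big(\lambda b_j,\ (1+x_0^2/n')I_V\big).$$

By Chebyshev's inequality, $x_0\ge(1-\eta)\lambda$ and $n'\le(1+2\eta)n$ with probability at least $1-C\eta$. In that case

$$1+x_0^2/n'\ge(1-4\eta)(1+\lambda^2/n). \tag{11}$$

Now consider a single observation $t_j+Z$, where

$$t_j=\lambda_{\rm eff}\left(\eta^{-1}\rho_j,\ (1-4\eta)^{-1/2}b_j\right).$$

From it we can simulate the modified model without knowing $j$. First draw the training data. Rescale the first component to have mean $\lambda\rho_j$. Its variance is then $\eta^2(1+\lambda^2/n)$, so adding noise produces $x_0$. Rescale the second component to have mean $\lambda b_j$. Its variance is then the right side of (11), so adding noise produces $z_0-x_0\hat\xi$ whenever (11) holds. Hence

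$$\mathcal R(t_l:l\in J)\le\varepsilon+C\eta.$$

By (10),

$$\|t_k-t_l\|^2\le\lambda_{\rm eff}^2\left(\frac{r^2}{\eta^2}+\frac1{1-4\eta}\right)d_{kl}^2\le\mu^2d_{kl}^2.$$

Lemma 1 and (9) now give $\varepsilon\ge R_\Sigma((1+C\eta)\lambda_{\rm eff})-C\eta$. ∎

## Appendix D: Proof of Theorem 3

Lemma 1 is specific to identification. For general losses we use the following substitute, which is in the spirit of the random-subspace sampling theorem of Klartag and Regev [15]. For $a\in\mathbb R^m$, let $\nu_a$ be the law on the unit sphere with density proportional to $\exp\langle u,a\rangle$.

**Lemma 3.** *Let $H$ be an $m\times q$ standard Gaussian matrix, and let $f:\mathbb R^q\to[0,1]$ be measurable. Let $\vartheta\in\mathbb R^q$ and $\max(1,\|\vartheta\|^2)\le\Lambda\le m/100$. With probability at least $1-3e^{-4\Lambda}$, we have $\|H\vartheta\|\le2\sqrt{m\Lambda}$ and*

$$\int f(H^Tu)\,\nu_{H\vartheta}(du)\le\mathbb Ef(\vartheta+Z)+C\Lambda/\sqrt m.$$

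*Proof.* Rotate so that $\vartheta=(a,0,\dots,0)$ with $a\ge0$, and write $H=(v,H_1)$ and $S=\|v\|$. With probability at least $1-2e^{-4\Lambda}$, we have $|S-\sqrt m|\le4\sqrt\Lambda$. Fix such a $v$, which gives the first claim. Then $\kappa=S^2/(m-1)$ satisfies $|\kappa-1|\le C\sqrt{\Lambda/m}$.

For $u\sim\nu_{av}$, the variable $X=\langle u,v\rangle$ has density proportional to $e^{ax}(S^2-x^2)^{(m-3)/2}$. Integration by parts gives

$$\mathbb E\left[\Big(\kappa-\frac{X^2}{m-1}\Big)\big(g'(X)+ag(X)\big)\right]=\mathbb E[Xg(X)]. \tag{12}$$

Taking $g=1$ gives $\mathbb EX\le a\kappa$. Taking $g(x)=x$ and using $\mathbb EX^3\ge0$ gives $\mathbb EX^2\le\kappa(1+a^2\kappa)\le C\Lambda$.

Let $\bar f(x)=\mathbb Ef(x,Z)$. Stein's equation $g'(x)-(x-a)g(x)=\bar f(x)-\mathbb Ef(\vartheta+Z)$ has a solution with $|g|,|g'|\le2$ [17, Lem. 2.4]. By (12),

$$|\mathbb E\bar f(X)-\mathbb Ef(\vartheta+Z)|\le2(1+a)\left(|\kappa-1|+\frac{\mathbb EX^2}{m-1}\right)\le\frac{C\Lambda}{\sqrt m}.$$

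The integral in the lemma is a function $\Psi(H_1)$ with mean $\mathbb E\bar f(X)$. It remains to bound its fluctuation. By symmetry about $v$, $\tau:=\|\mathbb Euu^T\|\le C\Lambda/m$.

We use the geometric Brascamp–Lieb inequality [16] in its Gaussian form. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^T\preceq I$, then for all measurable $g_i\ge0$,

$$\mathbb E\prod_ig_i(H_1^Tu_i)^{c_i}\le\prod_i\big(\mathbb Eg_i(H_1^Tu_i)\big)^{c_i}.$$

Draw $u_1,\dots,u_k$ independently from $\nu_{av}$, and let $\tau_k=\|k^{-1}\sum_iu_iu_i^T\|$. Apply the inequality with $c_i=1/(k\tau_k)$ and $g_i(z)=\exp(s\tau_kf(\langle u_i,v\rangle,z))$, and bound each factor by Hoeffding's lemma. As $k\to\infty$, the law of large numbers and bounded convergence give

$$\mathbb E\exp\big(s(\Psi-\mathbb E\Psi)\big)\le\exp(s^2\tau/8).$$

Hence $\Psi-\mathbb E\Psi\le\sqrt{2\Lambda\tau}\le C\Lambda/\sqrt m$ with probability at least $1-e^{-4\Lambda}$. ∎

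We now construct the rule. As before, it suffices to treat small $\eta$ and to obtain the conclusion with $C\eta$ in place of $\eta$. Let $j$ be the true index.

### A. A pilot estimate

Following the randomized splitting of [14], form

$$\sqrt\eta\,\tilde Y+\sqrt{1-\eta}\,Y^{(1)},\qquad\sqrt{1-\eta}\,\tilde Y-\sqrt\eta\,Y^{(1)}.$$

These are independent test vectors, of strengths $\lambda_1=\sqrt\eta\,\lambda$ and $\lambda_2=\sqrt{1-\eta}\,\lambda$. Compute the scores $T_l$ from the first of them and $n_1=\lceil\eta n\rceil$ further training vectors. Let $i$ maximize $T_l$. We claim that, with probability at least $1-C/n$,

$$d_{ij}\le r:=32\sqrt{\ell/\eta}\,/\lambda_{\rm eff}.$$

This is trivial if $\lambda_1<4\sqrt\ell$, since then $r>2$. Otherwise, apply (7) to the pilot data to get

$$T_l-T_j=\sin\omega\,\langle w,Qa_l-e\rangle-\tfrac12\cos\omega\,\|a_l-a_j\|^2.$$

With probability at least $1-C/n$, each inner product is at most $2\sqrt{\ell/n_1}\,\|a_l-a_j\|$, and $\cot\omega\ge\lambda_1/(4\sqrt{n_1})$. Then $T_i\ge T_j$ forces $\lambda_1\|a_i-a_j\|\le16\sqrt\ell$. The pilot version of (8) gives $\lambda_1\|a_i-a_j\|\ge\frac12\sqrt\eta\,\lambda_{\rm eff}d_{ij}$, which proves the claim.

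Let $\hat\sigma_l$ and $\hat d_{kl}$ be the sample versions of $\sigma_l$ and $d_{kl}$ from the $n_1$ training vectors. Apply (G1), and apply Lemma 2 to the sampling map and its inverse on each plane. With probability at least $1-C/n$, all these estimates have relative error at most $\delta=C\sqrt{\ell/(\eta n)}$. The list $J=\{l:\hat d_{il}\le2r\}$ then contains $j$, and $d_{il}\le4r$ on $J$.

Condition on pilot data with these properties. Write $\theta_l=\rho_l\theta_i+b_l$ with $b_l\perp\theta_i$, and put $\hat\rho_l=1-\hat d_{il}^2/2$.

### B. Filtering

Let $\mathbf Y_2$ contain the second test vector and the remaining $n_2=n-n_1-1$ training vectors, and let $x=\mathbf Y_2\psi_i$. Put $\mu=(1-C_1\eta)\lambda_{\rm eff}$ for a large absolute constant $C_1$. By (G1) and (G2), with probability at least $1-C/n$ the projection of $e_0$ on $x^\perp$ has length at least $\mu/\lambda_2$.

We can then choose, as a function of $x$, a matrix $\Pi$ with $m=n_2-1$ orthonormal rows such that $\Pi x=0$ and $\Pi e_0=(\mu/\lambda_2)e_0$. Let $\mathbf W=\Pi\mathbf Y_2$. The whitened components in $\theta_i^\perp$ are independent of $x$. So, given $x$, the matrix $\mathbf W\Sigma^{-1/2}$ is a standard Gaussian matrix on $\theta_i^\perp$ plus $\mu e_0b_j^T$.

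We also produce from $x$ a variable $y$ whose law is within $C\eta$ of $N(\mu\rho_j,1)$ in total variation.

* If $\lambda^2\le\eta^2n$, the statistic $x_0/(n_2^{-1}\sum_{t\ge1}x_t^2)^{1/2}$ is within $C(1+\lambda)/\sqrt n\le C\eta$ of $N(\lambda_2\rho_j,1)$, as we see by conditioning on its denominator. Shrink it and add noise to obtain $y$.
* If $\lambda^2>\eta^2n$, then $\mu(1-\rho_j)\le\lambda_{\rm eff}r^2/2\le C\ell/(\eta^2\sqrt n)\le C\eta$. Simply draw $y\sim N(\mu,1)$.

At a cost of $C\eta$ in risk, we may therefore assume that $y\sim N(\mu\rho_j,1)$ exactly, independently of $\mathbf W$.

### C. The conditional decision problem

Draw a uniform $m\times m$ orthogonal matrix $O$, and put $u=Oe_0$ and $H=O\mathbf W\Sigma^{-1/2}$. Let $P_0$ be the law under which $u$ is uniform and $H$ is an independent standard Gaussian matrix on $\theta_i^\perp$. The density of $(u,H)$ relative to $P_0$ is

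$$\exp\left(\mu\langle u,Hb_j\rangle-\mu^2\|b_j\|^2/2\right). \tag{13}$$

Since $Hb_l=O\mathbf W\psi_l/\sigma_l$, the law of $(y,u)$ given $O\mathbf W$ is $\mathcal P_j$, where

$$\mathcal P_l=N(\mu\rho_l,1)\otimes\nu_{\mu O\mathbf W\psi_l/\sigma_l}.$$

Define $\hat{\mathcal P}_l$ in the same way, using $\hat\rho_l$ and $\hat\sigma_l$. These laws are known from the data. Our rule applies to $(y,u)$ a decision rule that is within $\eta$ of minimax for $\{\hat{\mathcal P}_l:l\in J\}$. The laws are continuous in total variation as functions of their parameters, so this choice can be made measurably.

Let $\delta^*$ be the oracle's minimax rule at strength $\mu$, acting on whitened data. For $z\in\theta_i^\perp$, let $f_l(z)$ be the mean of $L(l,\delta^*(y\theta_i+z))$ when $y\sim N(\mu\rho_l,1)$. Then $\mathbb Ef_l(\mu b_l+Z)\le R_\Sigma^L(\mu)$.

Take $\Lambda=128^2\ell/\eta$, so that $\mu^2\|b_l\|^2\le\Lambda$ on $J$. Under $P_0$, the conclusions of Lemma 3 hold for all pairs $(f_l,\mu b_l)$ with $l\in J$, outside an event of probability at most $3e^{-3\Lambda}$. The density (13) has second moment at most $e^\Lambda$. By the Cauchy–Schwarz inequality, the same event has true probability at most $2e^{-\Lambda}\le2/n$.

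Off that event, the rule $(y,u)\mapsto\delta^*(y\theta_i+H^Tu)$ shows that $\{\mathcal P_l:l\in J\}$ has minimax risk at most $R^L_\Sigma(\mu)+C\Lambda/\sqrt m$.

It remains to compare $\mathcal P_l$ with $\hat{\mathcal P}_l$. The normal means differ by at most $C\delta\sqrt\Lambda$. The spherical parameters are parallel and differ by at most $C\delta\sqrt{m\Lambda}$. The component of $u$ in their direction has an $(m-3)$-strongly log-concave density, and hence variance at most $1/(m-3)$, at every value of the parameter. So the Kullback–Leibler divergence between $\mathcal P_l$ and $\hat{\mathcal P}_l$ is at most $C\delta^2\Lambda$, and their total variation distance is at most $C\delta\sqrt\Lambda$.

We use this bound once for the minimax value and once for the true risk. The risk of our rule is then at most

$$R^L_\Sigma(\mu)+C\eta+\frac{C\ell}{\eta\sqrt n}\le R^L_\Sigma\big((1-C_1\eta)\lambda_{\rm eff}\big)+C\eta.\qquad∎$$
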